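\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\Ext}{\mathcal E}
\newcommand{\expect}{\mathbf E}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheoremstyle{citing}{}{}{\itshape}{}{\bfseries}{.}{ }{\thmnote{#3}}
\theoremstyle{citing}
\newtheorem{cit}{}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}

\begin{document}

\title[Markov chain Monte Carlo in spaces of type 2]
{Markov chain Monte Carlo in spaces of type 2 and an isometric embedding of random regular graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
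\subjclass[2020]{Primary 65C05, 46B85; Secondary 60J10, 05C80, 46B09}

\begin{abstract}
We study Markov chain Monte Carlo for integrands with values in a Banach space of type~2, where $n$
independent samples give an error of order $n^{-1/2}$. For reversible and uniformly ergodic chains the
squared error after a burn-in is at most of the order of the mixing time divided by $n$. We show that a
spectral gap cannot replace the mixing time. For every $d\ge3$ and $\e\in(0,1)$ there is a space of
type~2 in which, with high probability, the stationary random walk on a random $d$-regular graph with $N$
vertices has worst case squared error at least of order $\min\{1,(\log N)/n\}^{1+\e}$, for all $n$ up to a
small power of $N$. The same construction gives the main result. For every $d\ge3$ there is one Banach
space of type~2 into which a random $d$-regular graph embeds isometrically with probability tending to one.
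In particular, a sequence of expanders embeds without distortion into a space of nontrivial type and
finite cotype.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction and results}

The output of a simulation is often a vector, for example a matrix or a function of a parameter. Let $\pi$
be a probability measure on a state space $D$, let $E$ be a real Banach space and let $f\colon D\to E$. We
want to know
\[
  S(f)=\int_D f(x)\,\pi(\mathrm dx),
\]
and we have a Markov chain $(X_j)_{j\in\N}$ with Markov operator $P$, initial distribution $\nu$ and
stationary distribution $\pi$. The estimator with burn-in $n_0$ and its error are
\[
  S_{n,n_0}(f)=\frac1n\sum_{j=1}^n f(X_{j+n_0}),\qquad
  e_\nu(S_{n,n_0},f)=\bigl(\expect\|S_{n,n_0}(f)-S(f)\|_E^2\bigr)^{1/2}.
\]
We write $S_n=S_{n,0}$, and $\|f\|_p$ for the norm in $L_p(\pi;E)$.

For $E=\R$, Rudolf \cite{Rud12} proved explicit error bounds under two different hypotheses:
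\begin{itemize}
\item the chain is reversible and \emph{$L_1$-exponentially convergent with $(\alpha,M)$}, that is,
$\|P^j-S\|_{L_1\to L_1}\le M\alpha^j$ with $\alpha<1$, which amounts to $\pi$-a.e. uniform ergodicity;
\item there is an \emph{$L_2$-spectral gap}, that is, $\beta=\|P-S\|_{L_2\to L_2}<1$.
\end{itemize}
In both cases the leading term of the squared error is at most $2/(n(1-\beta))$ for normalized $f$. The
mixing time, which can be much larger than $(1-\beta)^{-1}$, does not enter this term. So one pays for
mixing once, and afterwards about $(1-\beta)^{-1}$ steps are worth one independent sample.

Does this principle hold for vectors? Naor, Rao and Regev \cite{NRR20} proved it for $L_p$-spaces with
$2\le p<\infty$ and asked which property of $E$ is needed. The space $E$ has \emph{type~2} if there is a
constant $T$ with
\[
  \expect\Bigl\|\sum_i \epsilon_i x_i\Bigr\|^2\le T^2\sum_i\|x_i\|^2
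\]
for all finite sequences in $E$, where the $\epsilon_i$ are independent random signs. The least $T$ is
denoted by $T_2(E)$. These are exactly the spaces in which independent sampling has error
$O(n^{-1/2}\|f\|_2)$, see \cite{HP76,LT91}. Under the first hypothesis a standard regeneration argument
gives a bound in all of them.

\begin{cit}[Proposition~\ref{upper}]
Let the chain be reversible and $L_1$-exponentially convergent with $(\alpha,M)$, on a countably generated
state space. Let $\tau,n_0\in\N$ satisfy $M\alpha^\tau\le\frac12$ and
$M\alpha^{n_0}\|\frac{d\nu}{d\pi}-1\|_\infty\le1$. Then, for $f\in L_2(\pi;E)$,
\[
  e_\nu(S_{n,n_0},f)^2\le\frac{112\,T_2(E)^2\,\tau}{n}\,\|f-S(f)\|_2^2 .
\]
\end{cit}

Here the mixing time $\tau$ is paid for every effective sample. We show that this is essentially
unavoidable, even for chains with a large gap. Fix $d\ge3$. A \emph{random $d$-regular graph} is uniformly
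distributed among the simple $d$-regular graphs on $N$ labelled vertices, where $dN$ is even. \emph{With
high probability} means with probability tending to one as $N\to\infty$. With high probability the simple
random walk on such a graph has $\beta\le0.95$, and one can take $\tau$ of order $\log N$.

\begin{cit}[Theorem~\ref{lower}]
Let $d\ge3$ and $\e\in(0,1)$. There are a Banach space $E$ of type~2 and constants $c,C>0$ such that, with
high probability, the simple random walk on a random $d$-regular graph satisfies
\[
  c\,\min\Bigl\{1,\frac{\log N}{n}\Bigr\}^{1+\e}\le\sup_{\|f\|_\infty\le1}e_\pi(S_n,f)^2
  \le C\,\min\Bigl\{1,\frac{\log N}{n}\Bigr\}
\]
for all $n\le N^{1/8000}$, where the supremum is over $E$-valued functions.
\end{cit}

In this theorem the chain starts in $\pi$, so no burn-in can help.

The question has a geometric counterpart. A spectral gap of a regular graph is equivalent to the Poincar\'e
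inequality
\begin{equation}\label{poincare}
  \frac1{N^2}\sum_{x,y}\|f(x)-f(y)\|^2\le\frac{\gamma}{dN}\sum_{x}\sum_{y\sim x}\|f(x)-f(y)\|^2
\end{equation}
for real functions $f$. If it holds for $E$-valued functions with bounded $\gamma$, then every embedding of
the graph metric into $E$ has distortion at least of order $\log N$. This is the case for expanders in
Hilbert space \cite{LLR95}, in $L_p$ with $p<\infty$ \cite{Mat97} and in all Banach lattices of finite
cotype \cite{Oza04,ADTT24,Pol26}. Our main result is the opposite extreme.

\begin{cit}[Theorem~\ref{main}]
For every $d\ge3$ there is a separable reflexive Banach space $E$ of type~2 such that, with high
probability, a random $d$-regular graph admits a map $f$ into $E$ with
\[
  \|f(x)-f(y)\|_E=\dist(x,y)\qquad\text{for all vertices }x,y.
\]
\end{cit}

Thus the best constant in \eqref{poincare} is at least $(1-o(1))(\log_{d-1}N)^2$ in this space. To our
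knowledge, it was not known that a sequence of expanders can embed with bounded distortion into any space of
finite cotype. The theorem is false for uniformly convex spaces, and it does not hold for all expanders.
These limits and the earlier work are discussed in Section~\ref{notes_appl}.

Let us describe the proof. Pisier and Xu \cite{PX87} obtained spaces of type~2 by interpolating between
bounded variation and the supremum norm. One may think of their norm as measuring uniform approximation by
step functions with few jumps. We replace step functions by signals that are emitted at a few vertices and
then travel along the graph without backtracking. Such signals meet each other, but in a random graph a
small set of vertices controls these meetings. This is shown in Section~\ref{sec_sparse}.
Section~\ref{sec_norm} deduces that the resulting norm has type~2. Section~\ref{sec_appl} contains the
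embedding and the error bounds.

\section{Sparse graphs}\label{sec_sparse}

In this section we isolate the property of random graphs that the norm needs and derive two consequences,
small closed sets and small separators.

Throughout, $d\ge3$ is fixed, $N$ is sufficiently large and
$\frac12\log_{d-1}N\le\lambda\le2\log_{d-1}N$. The letters $c,C$ denote positive constants which may change
from line to line. They, and the threshold for $N$, depend only on $d$ and on the parameters $\theta$,
$\e$, $C_0$ where these occur.

\subsection{Closed sets}

Graphs are finite and simple. For a graph $H$ let $\len(H)$ be the number of edges, and let $\chi(H)$ be
the number of vertices minus the number of edges.

\begin{defin}[sparse graph]
A graph $G$ is \emph{$\lambda$-sparse} if it has at most $dN$ vertices, all degrees are at most $d$, and
\begin{equation}\label{sparse}
  -\chi(H)\le\len(H)/\lambda\qquad\text{for all subgraphs $H$ with }\len(H)\le N^{1/1000}.
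\end{equation}
\end{defin}

Subgraphs inherit this property. A \emph{route} $\omega$ of length $|\omega|=k\ge1$ is a sequence
$x_0,\dots,x_k$ of successive neighbours with $x_{i+1}\ne x_{i-1}$. Its \emph{inner vertices} are
$x_1,\dots,x_{k-1}$. For a set $U$ of vertices, a \emph{$U$-route} is a route with no inner vertex in $U$.
A \emph{path} has no repeated vertex and may have length zero. Put
\[
  \ell=\lfloor0.8\lambda\rfloor,\qquad\kappa=d+512 .
\]

\begin{defin}[closed set]
A set $U$ of vertices is \emph{closed} if, for every vertex $y$, at most $\kappa$ of the $U$-routes of
length at most $\ell$ start at $y$ and end in $U$.
\end{defin}

An \emph{ear} of a subgraph $H$ is a route of length at most $\ell$ with the following properties. It
starts in $H$ and uses no edge of $H$. Its inner vertices are distinct and lie outside $H$. Its last vertex
lies in $H$ or is one of its inner vertices. Adding an ear lowers $\chi$ by one. Suppose that a subgraph of
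a $\lambda$-sparse graph is built by inserting $t$ vertices and adding $m$ ears, in any order. Then
\eqref{sparse} gives $m-t\le0.8m$, that is,
\begin{equation}\label{ears}
  m\le5t,\qquad\text{provided that }m\ell\le N^{1/1000}.
\end{equation}
If $H$ has no ear, then the following holds.
\begin{enumerate}
\item[$(\ast)$] A route of length at most $\ell$ that starts in $H$ is, from its first edge outside $H$
onwards, a path which does not meet $H$ again.
\end{enumerate}

\begin{lemma}\label{closure}
Let $G$ be $\lambda$-sparse. To every sequence of vertices $y_1,\dots,y_t$ with $t\le N^{1/2000}$ one can
assign a closed set $U(y_1,\dots,y_t)$ which contains them and has at most $\kappa t$ elements, in such a
way that $U(y_1,\dots,y_{t-1})\subset U(y_1,\dots,y_t)$.
\end{lemma}

\begin{proof}
We grow a subgraph $H$, starting from the empty graph. After inserting each $y_i$ we perform the following
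operations as long as one of them is possible:
\begin{enumerate}[(a)]
\item add an ear;
\item insert one further vertex and then add ten ears in succession.
\end{enumerate}
Suppose that at most $t$ of the given vertices have been inserted, that (b) was used $j$ times and that $m$
ears were added. Then $m\ge10j$, and \eqref{ears} gives $m\le5(t+j)$. Hence $m\le10t$ and $j\le t$. The size
condition in \eqref{ears} holds by induction, since one operation adds at most ten ears. So the process
stops. Let $U$ consist of the inserted vertices and of the first and last vertices of all ears. Then
$|U|\le22t$, the sets are nested, and each vertex of $H$ outside $U$ has degree two in $H$.

Consider a $U$-route of length at most $\ell$ from $y$ to $U$, and apply $(\ast)$ to its reversal. If
$y\in H$, the route lies in $H$ and is determined by its first edge. This leaves at most $d$ routes.

If $y\notin H$, the route begins with a path from $y$ to $H$ which meets $H$ only at its end. Such a path
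has at most two continuations. To count these paths, insert $y$. As long as one of the paths is not
contained in the current graph, it contains an ear, which we add. Since (b) is impossible, $q\le9$ ears
exhaust all the paths. Delete the edges of $H$ and identify its vertices to one point. The result is a
connected multigraph whose cycle space has dimension $q-1$. Different paths from $y$ to that point have
different edge sets, and any two differ by an element of the cycle space. So there are at most $2^8$ paths
and at most $512$ routes.
\end{proof}

We call a cycle \emph{short} if its length is at most $\lambda/10$.

\begin{lemma}\label{short}
Let $G$ be $\lambda$-sparse.
\begin{enumerate}[(i)]
\item At most $32$ short cycles meet a given ball of radius $0.6\lambda$.
\item If there is no short cycle, then two vertices are joined by at most $C$ routes of length at most
$\ell$.
\end{enumerate}
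\end{lemma}

\begin{proof}
(i) Start from the centre $x$ and add ears until none is left. By \eqref{ears} the resulting connected
graph $H$ has a cycle space of dimension at most five. Given a short cycle which meets the ball, follow a
shortest path from $x$ to the cycle and go around it once. This route has length at most $\ell$ and ends at
a vertex it has visited before. By $(\ast)$ it lies in $H$.

(ii) Take a closed set $U$ which contains both vertices, with $|U|\le2\kappa$. A route of length at most
$\ell$ visits each vertex at most nine times. Hence its visits to $U$ cut it into at most $18\kappa$
pieces. Each piece has at most $\kappa$ possibilities, given its first vertex.
\end{proof}

\subsection{Separators}

Fix an integer $1\le L\le0.6\lambda$. Let $B_U(y)$ be the ball of radius $L$ around $y$ in the graph
obtained by deleting $U$. It is empty for $y\in U$. The linear size of $U$ in the next lemma is essential
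for type~2.

\begin{lemma}\label{separator}
Let $G$ be $\lambda$-sparse, let $\mu$ be a probability measure on its vertices and let
$1\le m\le N^{1/3000}$. There is a closed set $U$ with $|U|\le Cm$ and $\mu(B_U(y))\le C/m$ for all $y$.
\end{lemma}

\begin{proof}
Let $r=\lfloor0.2\lambda\rfloor$, so that $L+r\le\ell$ and $L<4r$. Write $U^+$ for the set of vertices
within distance $r$ of $U$.

\emph{Step 1.} Let $U_0=\emptyset$. As long as there is a vertex $y_i$ with
$\mu(B_{U_{i-1}^+}(y_i))>1/m$, choose one and put $U_i=U(y_1,\dots,y_i)$. We claim that a vertex $s$ belongs
to at most $C$ of the sets $B_{U_{i-1}^+}(y_i)$.

For each such index $i$ choose a path $\omega_i$ from $s$ to $y_i$ which has length at most $L$ and avoids
$U_{i-1}^+$. Let $h_{ij}$ be the length of the common initial segment of $\omega_i$ and $\omega_j$. Colour
the pair $\{i,j\}$ by $\lfloor h_{ij}/r\rfloor\in\{0,1,2,3\}$. By Ramsey's theorem it suffices to exclude a
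monochromatic set $i_1<\dots<i_{\kappa+2}$.

Put $U'=U_{i_{\kappa+1}}$ and $k=i_{\kappa+2}$. The path $\omega_k$ stays at distance more than $r$ from
$U'$, so $s\notin U'$. The other $\kappa+1$ paths end in $U'$. Stop them at their first visit to $U'$.
Since $U'$ is closed, two stopped paths coincide, say those of $\omega_i$ and $\omega_j$. Their length $h$
satisfies $h\le h_{ij}$. Since $\omega_k$ stays at distance more than $r$ from their end, $h_{ik}<h-r$. So
$\{i,j\}$ and $\{i,k\}$ have different colours, and the claim follows.

Summing the masses shows that the process stops after $t\le Cm$ steps. With $V=U_t^+$ we have
\begin{equation}\label{step1}
  \mu(B_V(y))\le1/m\qquad\text{for all }y.
\end{equation}

\emph{Step 2.} Take a shortest path forest on $V$ with the roots $U_t$. Its depth is at most $r$. Call $z$
an \emph{entry} of $s$ if there is a path of length at most $L$ from $s$ to $z$ whose only vertex in $V$
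is $z$. A vertex in $V$ has one entry. For $s\notin V$, continue these paths to the roots. Different
entries give different $U_t$-routes, so $s$ has at most $\kappa$ entries. Hence the measure
\[
  \mu'(z)=\mu(\{s\mid z\text{ is an entry of }s\})
\]
has total mass at most $\kappa$.

Repeatedly choose a deepest vertex of the forest whose remaining subtree has $\mu'$-mass greater than
$1/m$, and remove this subtree. At most $\kappa m$ vertices are chosen. Let $R$ consist of $U_t$, the
chosen vertices and their children. Divide $V$ into classes by assigning each vertex to its nearest
ancestor in $R$, the vertex itself included. Every class has $\mu'$-mass at most $1/m$ outside $R$. Let
$U\supset R$ be closed with $|U|\le\kappa|R|\le Cm$.

Fix $y\notin U$. Suppose that a class meets $B_U(y)$. Go from $y$ to this class without meeting $U$, and
then move towards its root until $U$ is reached. After erasing loops we have a $U$-route of length at most
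$L+r$ which ends in $U$ and in this class. Therefore at most $\kappa$ classes meet $B_U(y)$, and
$\mu'(B_U(y))\le\kappa/m$. Every $s\in B_U(y)$ lies in $B_V(y)$ or has an entry in $B_U(y)$. Together with
\eqref{step1} this gives $\mu(B_U(y))\le(\kappa+1)/m$.
\end{proof}

\subsection{Random regular graphs}

Let
\[
  \lambda_0=0.99\log_{d-1}N,\qquad\Delta_0=\lceil\log_{d-1}(3dN\log N)\rceil+1 .
\]
The distance of a vertex from an edge is its distance from the nearer end.

\begin{prop}\label{random}
With high probability a random $d$-regular graph has the following properties.
\begin{enumerate}[(i)]
\item Its diameter is at most $\Delta_0$, and its simple random walk has $\beta\le0.95$.
\item It is $\lambda_0$-sparse.
\item It has at most $\sqrt N$ cycles of length at most $\lambda_0/10$.
\item Every vertex $x$ is the root of a breadth first search tree $\mathcal T$ with
\[
  \sum_{\text{edges }e\notin\mathcal T}\bigl(\Delta_0-2\dist(x,e)\bigr)_+\le C\log N .
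\]
\end{enumerate}
\end{prop}

\begin{proof}
Assertion (i) is contained in (A2) and (A3) of the Appendix. By (A1) we may prove the rest in the
configuration model, exposing the pairing one half-edge at a time.

(ii) A minimal subgraph $H$ which violates \eqref{sparse} is connected and has all degrees at least two.
Let $k=\len(H)\le N^{1/1000}$ and $q=-\chi(H)\ge1$, so that $k<q\lambda_0$. The graph $H$ can be built from
one vertex by $q+1$ ears of unrestricted length. We encode this by the first vertex, the first half-edge
and the length of every ear, and the exit taken at every new vertex. There are at most
$N(dk^2)^{q+1}(d-1)^k$ codes. Given the past, the last step of an ear lands on a vertex that is already
discovered with probability at most $2k/N$. So such a subgraph exists with probability at most
\[
  N(2dk^3/N)^{q+1}N^{0.99q}\le(4d^2N^{-0.004})^q .
\]
The sum over $k$ and $q$ tends to zero.

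(iii) The expected number of cycles of length $k\le\lambda_0/10$ is at most $2d(d-1)^{k-1}$. These numbers
sum to $O(N^{1/10})$, and Markov's inequality applies.

(iv) Explore the graph from $x$ by breadth first search. For $i\le\Delta_0/2$, at most $C(d-1)^i$
half-edges at depth $i$ are paired. Given the past, each produces an edge outside the tree with probability
at most $C(d-1)^i/N$. Let $\Sigma$ be the sum in (iv). Successive conditioning gives
\begin{align*}
  \expect\,(d-1)^{\Sigma/2}
  &\le\exp\Bigl(\frac CN\sum_{i\le\Delta_0/2}(d-1)^{2i}(d-1)^{\Delta_0/2-i}\Bigr)\\
  &\le\exp\bigl(C(d-1)^{\Delta_0}/N\bigr)\le N^C .
\end{align*}
Hence $\Sigma\le C\log N$ outside an event of probability $N^{-2}$. Now take the union over~$x$.
\end{proof}

\subsection{Notes and remarks}

Local sparsity of random graphs is classical; see \cite{ABL02} for its use against local-to-global
arguments. The process in Lemma~\ref{closure} is modelled on the closures of Shelah and Spencer
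\cite{SS88}. Deleting a few vertices so that all balls of a fixed radius become light is known from the
theory of nowhere dense graphs \cite{NO16}. In Lemma~\ref{separator} the radius is proportional to
$\log N$ and the size is linear in~$m$.

\section{A norm of type 2}\label{sec_norm}

In this section $G$ is $\lambda$-sparse, $1\le L\le0.6\lambda$ and $0<\theta<\frac12$. We introduce the
substitute for step functions, define the norm and estimate its type. Afterwards we exhibit the vectors and
functionals used in the applications.

\subsection{Functions with few sources}

Let $\A$ be the set of \emph{arcs}, that is, of oriented edges. The arc $a$ leads from $a_-$ to $a_+$, and
$\bar a$ is its reversal. Let $\A_U$ be the set of arcs with $a_-\in U$. We give $\R^L$ the Euclidean norm
$|\cdot|$ and let
\[
  Z(t_1,\dots,t_L)=(0,t_1,\dots,t_{L-1}).
\]
So $Z$ is a contraction and $Z^L=0$. Let $Y$ be the vector space of all $u\colon\A\to\R^L$, and put
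$|u|_\infty=\max_a|u(a)|$.

\begin{defin}[source]
A function $u\in Y$ is \emph{free} at the vertex $x$ if
\begin{equation}\label{free}
  u(a)=Z\sum_{b\colon b_+=x,\ b\ne\bar a}u(b)\qquad\text{for all arcs $a$ with }a_-=x.
\end{equation}
The other vertices are the \emph{sources} of $u$.
\end{defin}

For $w\colon\A_U\to\R^L$ define
\[
  \Ext_Uw(a)=\sum_\omega Z^{|\omega|-1}w(\text{first arc of }\omega),
\]
where $\omega$ runs through the $U$-routes of length at most $L$ which start in $U$ and have last arc $a$.
Then $\Ext_Uw=w$ on $\A_U$, and $\Ext_Uw$ is free outside $U$. Put $\Pi_Uu=\Ext_U(u|_{\A_U})$.

\begin{lemma}\label{extension}
\begin{enumerate}[(i)]
\item If $B_U(a_-)$ contains no source of $u$, then $\Pi_Uu(a)=u(a)$. In particular, $\Pi_Uu=u$ if $U$
contains all sources of $u$.
\item Let $U$ be closed and let $w$ be supported on at most $t$ arcs. Then
$|\Ext_Uw|_\infty\le\kappa\max|w|$, and $\Ext_Uw$ has at most $(\kappa+1)t$ sources.
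\end{enumerate}
\end{lemma}

\begin{proof}
(i) The difference $u-\Pi_Uu$ vanishes on $\A_U$ and is free on $B_U(a_-)$. Apply \eqref{free} to it $L$
times, going backwards from $a$, and use $Z^L=0$.

(ii) By reversing routes one sees that the sum which defines $\Ext_Uw(a)$ has at most $\kappa$ terms. A
source lies in $U$, and $\Ext_Uw$ is nonzero on an arc which leaves or enters it. So it is the first vertex
of one of the $t$ arcs, or the end of a $U$-route of length at most $L$ which starts with one of them.
\end{proof}

\subsection{Type estimate}

Let $J$ be the largest integer with $2^J\le N^{1/3000}$, and let $p=16000/\theta$. Since $|\A|\le N^2$ and
$2^J\ge N^{1/4000}$, we have
\begin{equation}\label{choice}
  |\A|^{1/p}\le2^{\theta J/2}.
\end{equation}
For $0\le j<J$, an \emph{atom of level $j$} is a function $\Ext_Uw$, where $U$ is closed, $w$ is supported
on at most $2^j$ arcs, and $\sum_a|w(a)|^p\le2^j$. The atoms of level $j$ form a compact symmetric set. They
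span $Y$, because the set of all vertices is closed. Let $\|\cdot\|_{(j)}$ be the norm whose unit ball is
their convex hull. Finally, put
\[
  \|u\|_{(J)}=\Bigl(\frac1{|\A|}\sum_a|u(a)|^p\Bigr)^{1/p},\qquad
  \|u\|_Y^2=\min_{u=u_0+\dots+u_J}\ \sum_{j=0}^J4^{\theta j}\|u_j\|_{(j)}^2 .
\]

\begin{lemma}\label{chaining}
Let $0\le k<J$. Let $u_1,\dots,u_n\in Y$ have at most $(\kappa+1)2^k$ sources each, with
$|u_i|_\infty\le1$, and let $\sum_ic_i^2=1$. Then the random function $W=\sum_i\epsilon_ic_iu_i$ can be
written as
\[
  W=\sum_{j=k}^JW_j\qquad\text{with}\qquad\expect\|W_j\|_{(j)}^2\le C\,2^{k-j}.
\]
\end{lemma}

\begin{proof}
For every $i$, put the mass $c_i^2$ on each source of $u_i$. The resulting measure $\mu$ has total mass at
most $(\kappa+1)2^k$. For $k\le j<J$, Lemma~\ref{separator} provides a closed set $U_j$ with
$|U_j|\le C2^j$ and $\mu(B_{U_j}(y))\le C2^{k-j}$ for all $y$. Write $\Pi_j=\Pi_{U_j}$. By
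Lemma~\ref{extension}, every arc $a$ satisfies
\begin{equation}\label{variance}
  \expect|(W-\Pi_jW)(a)|^2=\sum_ic_i^2\,|(u_i-\Pi_ju_i)(a)|^2
  \le(\kappa+1)^2\mu(B_{U_j}(a_-))\le C2^{k-j}.
\end{equation}
Let $W_k=\Pi_kW$, let $W_j=\Pi_jW-\Pi_{j-1}W$ for $k<j<J$, and let $W_J=W-\Pi_{J-1}W$. We have
$\expect|W_k(a)|^2\le\kappa^2$. Each $W_j(a)$ is a sum of fixed vectors with random signs. Therefore
\eqref{variance} and (A4) give
\begin{equation}\label{moment}
  (\expect|W_j(a)|^p)^{2/p}\le C2^{k-j},\qquad k\le j\le J,\ a\in\A.
\end{equation}
This proves the estimate for $j=J$.

For $j<J$ the sources of $W_j$ lie in $U_j\cup U_{j-1}$, where $U_{k-1}=\emptyset$. By
Lemma~\ref{closure} this union is contained in a closed set $U$ with $|U|\le C2^j$, which does not depend
on the signs. Then $W_j=\Pi_UW_j$. Splitting $\A_U$ into at most $C$ groups of at most $2^j$ arcs, we
obtain
\[
  \|W_j\|_{(j)}\le C\Bigl(2^{-j}\sum_{a\in\A_U}|W_j(a)|^p\Bigr)^{1/p}.
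\]
Now \eqref{moment} and Jensen's inequality finish the proof.
\end{proof}

\begin{theorem}\label{norm}
The norm $\|\cdot\|_Y$ has the following properties.
\begin{enumerate}[(i)]
\item $T_2(Y)\le C$.
\item If $u$ has at most one source, then $\|u\|_Y\le C|u|_\infty$.
\item If the last vertices of the arcs $a_1,\dots,a_k$ have pairwise distances greater than $2L$, and
$k\le N^{1/8000}$, then $\sum_i|u(a_i)|\le Ck^{1-\theta}\|u\|_Y$ for all $u\in Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\zeta=\min\{\theta-\frac1p,\frac12-\theta\}>0$. We claim that, for $0\le l\le J$ and
$u_1,\dots,u_n\in Y$, there is a decomposition $\sum_i\epsilon_iu_i=\sum_{j=0}^JW_j$ with
\begin{equation}\label{levels}
  2^{\theta j}\bigl(\expect\|W_j\|_{(j)}^2\bigr)^{1/2}
  \le C\,2^{-\zeta|j-l|}\,2^{\theta l}\Bigl(\sum_i\|u_i\|_{(l)}^2\Bigr)^{1/2}.
\end{equation}
For $l=J$ put everything into $W_J$, and use (A4) and Minkowski's inequality.

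Let $l<J$. By homogeneity we may write $u_i=c_iv_i$ with $c_i=\|u_i\|_{(l)}$, $\sum_ic_i^2=1$ and
$\|v_i\|_{(l)}\le1$. The tuple $(v_i)$ is a convex combination of tuples of atoms, and decompositions can be
averaged. So it suffices to bound the left side of \eqref{levels} by $C2^{-\zeta|j-l|}2^{\theta l}$ when
the $v_i$ are atoms of level $l$.

Let $\Ext_Uw$ be such an atom and order the arcs by decreasing $|w|$. On the arcs with ranks in
$[2^k,2^{k+1})$ one has $|w|\le2^{(l-k)/p}$. By Lemma~\ref{extension}(ii),
\[
  v_i=\kappa\sum_{k=0}^l2^{(l-k)/p}\,v_{i,k},
\]
where $|v_{i,k}|_\infty\le1$ and $v_{i,k}$ has at most $(\kappa+1)2^k$ sources. Apply
Lemma~\ref{chaining} for each $k$ and add the decompositions. This gives
\[
  \bigl(\expect\|W_j\|_{(j)}^2\bigr)^{1/2}\le C\sum_{k\le\min\{j,l\}}2^{(l-k)/p}\,2^{(k-j)/2}
  \le C\begin{cases}2^{(l-j)/p},&j\le l,\\ 2^{(l-j)/2},&j\ge l,\end{cases}
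\]
and \eqref{levels} follows.

Now take optimal decompositions $u_i=\sum_lu_{i,l}$ and let $b_l^2=4^{\theta l}\sum_i\|u_{i,l}\|_{(l)}^2$.
Add the decompositions from \eqref{levels} over $l$. Young's convolution inequality yields
\[
  \expect\Bigl\|\sum_i\epsilon_iu_i\Bigr\|_Y^2\le C\sum_j\Bigl(\sum_l2^{-\zeta|j-l|}b_l\Bigr)^2
  \le C\sum_lb_l^2=C\sum_i\|u_i\|_Y^2 .
\]

(ii) We have $u=\Pi_Uu$ for a closed set with $|U|\le\kappa$. Hence
$\|u\|_{(0)}\le d\kappa|u|_\infty$.

(iii) Let $u=\Ext_Uw$ be an atom of level $j<J$. The value $u(a_i)$ is a sum of at most $\kappa$ terms,
and different $i$ involve disjoint sets of arcs from the support of $w$. By H\"older's inequality,
\[
  \sum_i|u(a_i)|\le\kappa\min\{k,2^j\}^{1-1/p}\,2^{j/p}.
\]
Since $\frac1p<\theta<1$, the sum over $j$ of these bounds, multiplied by $2^{-\theta j}$, is at most
$Ck^{1-\theta}$. For the level $J$ and any $u$, \eqref{choice} and $k\le2^{J/2}$ give
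\[
  \sum_i|u(a_i)|\le k\,2^{\theta J/2}\|u\|_{(J)}\le k^{1-\theta}\,2^{\theta J}\|u\|_{(J)} .
\]
Apply these estimates to an optimal decomposition of $u$.
\end{proof}

\subsection{Sums over routes}

\begin{coro}\label{kernel}
Assume in addition that $G$ has no short cycle. There are vectors $u_a\in Y$, $a\in\A$, with
$\|u_a\|_Y\le C$ and the following property. For every vertex $z$ and every $\varphi\colon\N\to\R$ which
vanishes beyond $L$ there is an $F_{z,\varphi}\in Y^*$ with
\[
  F_{z,\varphi}(u_a)=\sum_\omega\varphi(|\omega|),\qquad a\in\A,
\]
where $\omega$ runs through all routes with first arc $a$ and last vertex $z$. If $z_1,\dots,z_k$ have
pairwise distances greater than $2L$ and $1\le k\le N^{1/8000}$, then
\begin{equation}\label{dual}
  \Bigl\|\sum_{i=1}^kF_{z_i,\varphi}\Bigr\|\le Ck^{1-\theta}L\max_{h}|\varphi(h)-\varphi(h+1)| .
\end{equation}
\end{coro}

\begin{proof}
Let $\xi=L^{-1/2}(1,\dots,1)$ and $u_a(b)=\sum_\omega Z^{|\omega|-1}\xi$, summed over all routes with first
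arc $a$ and last arc $b$. The only source of $u_a$ is $a_-$, and $|u_a|_\infty\le C$ by
Lemma~\ref{short}(ii). So Theorem~\ref{norm}(ii) bounds its norm. Define $\eta\in\R^L$ by
$\eta_h=\sqrt L\,(\varphi(h)-\varphi(h+1))$. Then $\langle\eta,Z^{h-1}\xi\rangle=\varphi(h)$ for all
$h\in\N$. Put $F_{z,\varphi}(u)=\sum_{b\colon b_+=z}\langle\eta,u(b)\rangle$ and use
Theorem~\ref{norm}(iii).
\end{proof}

\subsection{Notes and remarks}

The first nonreflexive space of type~2 is due to James \cite{Jam78}. The scale of levels in the definition
of $Y$, and the idea of estimating random sums by passing between levels, come from the interpolation
spaces of Pisier and Xu \cite{PX87}. The use of a shift to write a function of the distance as an inner
product is familiar from Schur multipliers on trees, see \cite{HSS10}.

\section{Applications}\label{sec_appl}

We first construct the embedding and then return to the error of Markov chain Monte Carlo.

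\subsection{Isometric embedding}

A vertex $z$ is a \emph{junction for $x$} if at least two of its neighbours are closer to $x$ than $z$ is.
We begin with a deterministic statement.

\begin{prop}\label{embedding}
Let $G$ be connected, bipartite and $\lambda$-sparse, and let $\lambda\le\Delta_1\le1.02\lambda$. Let $D$ be
a set of vertices with pairwise distances at most $\Delta_1$, and assume that
\begin{equation}\label{junctions}
  \sum_{z\text{ junction for }x}\bigl(\Delta_1-2\dist(x,z)\bigr)_+\le C_0\lambda,\qquad x\in D.
\end{equation}
Then $(D,\dist)$ embeds isometrically into a normed space $E$ with $T_2(E)\le C$ and
$\dim E\le CN\log N$.
\end{prop}

\begin{proof}
Choose one edge in every short cycle and delete the chosen edges. Call the remaining graph $G'$. Let $Y$
and $u_a$ be given by Corollary~\ref{kernel} for $G'$, with $L=\lfloor0.6\lambda\rfloor$ and
$\theta=\frac14$. Distances will refer to $G$, and routes to $G'$.

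Let $\widetilde Y$ be the $\ell_2$-sum of $Y$ and a Euclidean space with one coordinate for each deleted
edge. For an arc $a$ of $G'$ let $g_a=u_a-u_{\bar a}$. For the two arcs of a deleted edge let $g_a$ be plus
and minus its unit vector. Then $\|g_a\|\le C$ and $T_2(\widetilde Y)\le C$.

\emph{Step 1: reduction.} We will show that for all distinct $x,y\in D$ there are a $1$-Lipschitz function
$\phi$ on $G$ and a functional $F^{xy}\in\widetilde Y^*$ with
\begin{equation}\label{goal}
  \phi(x)-\phi(y)=\dist(x,y),\qquad\|F^{xy}\|\le C,\qquad F^{xy}(g_a)=\phi(a_+)-\phi(a_-)
\end{equation}
for all arcs $a$ of $G$.

Suppose this is done. Choose $c$ with $c\|g_a\|\le1$ for all $a$, and renorm $\widetilde Y$ by
\[
  \|v\|'=\max\Bigl\{c\|v\|,\ \max_{x,y}|F^{xy}(v)|\Bigr\}.
\]
The two norms are equivalent up to a constant, and $\|g_a\|'\le1$. Let $E$ be the quotient by the span of
the sums of the $g_a$ along closed walks. Quotients do not increase the type constant. Let $f(v)\in E$ be
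the sum of the $g_a$ along any walk from a fixed vertex to $v$. The map $f$ is well defined and
$1$-Lipschitz. Each $F^{xy}$ passes to $E$ with norm at most one, so $\|f(x)-f(y)\|\ge\dist(x,y)$.

\emph{Step 2: sums over routes.} Let $\Phi$ be a smooth function on $[0,\infty)$ which vanishes on
$[L,\infty)$. Put
\[
  R_z\Phi(v)=\sum_{\omega\colon v\to z}\Phi(|\omega|),
\]
summed over all routes from $v$ to $z$, including one of length zero if $v=z$. Let $a$ be an arc of $G'$.
Removing the first arc maps the routes which start with $a$ bijectively onto the routes from $a_+$ which do
not start with $\bar a$. The same holds with $a$ and $\bar a$ interchanged. With
$\varphi(h)=\Phi(h-1)-\Phi(h)$ we therefore get
\begin{equation}\label{gradient}
  R_z\Phi(a_+)-R_z\Phi(a_-)=F_{z,\varphi}(g_a),\qquad\|F_{z,\varphi}\|\le C\lambda\sup|\Phi''| .
\end{equation}

Let $\rho=\dist(x,\cdot)$. As $G$ is bipartite, $\rho$ changes by exactly one along every edge. Let $m_z$
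be the number of neighbours of $z$ in $G'$ at which $\rho$ is smaller. Writing $\Phi_s=\Phi(s+\cdot)$, we
have
\begin{equation}\label{euler}
  \Phi\circ\rho=\sum_z(1-m_z)\,R_z\Phi_{\rho(z)} .
\end{equation}
Indeed, fix $v$ and consider the tree of all routes from $v$. Give a route $\omega$ with end $z$ the height
$\rho(z)$ and the weight $\Phi(\rho(z)+|\omega|)$. The right side of \eqref{euler} at $v$ is the sum of all
weights, minus the weight of the higher end of every edge of this tree. The higher end has the same weight
as the end farther from the root. Hence only the weight $\Phi(\rho(v))$ of the root remains.

By Lemma~\ref{short}(i), at most $32$ deleted edges have an end within distance $0.6\lambda$ of $x$. In
particular, at most $C$ vertices in this ball have $m_z=0$.

\emph{Step 3: the basic function.} Let $\Delta=\dist(x,y)$ and $\delta=\lambda/100$. Fix a smooth
nonincreasing function $\sigma$ with $\sigma(t)=0$ for $t\ge1$ and $\sigma(t)+\sigma(-t)=1$. Put
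\[
  \psi(t)=\sigma\Bigl(\frac{t-\Delta/2}{\delta}\Bigr),\qquad\Psi(s)=\int_s^\infty\psi(t)\,\mathrm dt .
\]
Both functions vanish from $\Delta/2+\delta\le0.52\lambda$ onwards. Moreover,
$\Psi(0)-\Psi(\Delta)=\Delta/2$, $|\Psi''|\le C/\lambda$, $|\Psi'''|\le C/\lambda^2$, and
\begin{equation}\label{slopes}
  \psi(s)+\psi(t)\le1\qquad\text{whenever }s+t\ge\Delta .
\end{equation}
Regard the edges as unit intervals, on which distances from vertices are affine with slope $\pm1$. By
\eqref{slopes} the function
\[
  \phi_0=\Psi(\dist(x,\cdot))-\Psi(\dist(y,\cdot))
\]
is $1$-Lipschitz, and $\phi_0(x)-\phi_0(y)=\Delta$.

Suppose that $\Delta\le0.9\lambda$. Then only vertices with $\rho(z)\le0.46\lambda$ contribute to
\eqref{euler} for $\Phi=\Psi$. By \eqref{junctions}, at most $C$ of them are junctions. So the sum has at
most $C$ nonzero terms, and the same holds for $y$. By \eqref{gradient}, a functional on $Y$ of norm at
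most $C$ reproduces the increments of $\phi_0$ on $G'$. At most $64$ deleted edges carry a nonzero
increment, and we reproduce these in the Euclidean summand. This proves \eqref{goal} with $\phi=\phi_0$.

From now on let $\Delta>0.9\lambda$. Then there may be many junctions. We will cancel most of their terms
in \eqref{euler} without increasing the Lipschitz constant.

\emph{Step 4: almost all junctions are good.} Fix a breadth first search tree of $G$ with root $x$. Every
junction is the end farther from $x$, which we call the far end, of an edge outside the tree. Let
$r_0=\lceil0.3\lambda\rceil$ and $r_1=0.55\lambda$. A \emph{branch} consists of a vertex of depth $r_0$ and
its descendants. The edges outside the tree whose far end has depth in $(r_0,r_1]$ form a multigraph on the
set of branches. Call such an edge \emph{isolated} if it is not a loop and shares no branch with another
one.

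At most $25$ of these edges are not isolated. Otherwise we can choose $k\in\{26,27\}$ of them such that
each is a loop or shares a branch with another chosen edge. They meet at most $3k/2$ branches. Together
with the tree paths from $x$ to their ends, they form a graph $H$ with
\[
  -\chi(H)=k-1,\qquad\len(H)\le\tfrac32kr_0+2k(r_1-r_0)+k\le0.96\,k\lambda .
\]
This contradicts \eqref{sparse}.

At most five isolated edges have their far end within distance $r_1$ of $y$. Suppose that there are $k=6$
of them. Let $H_x$ consist of these edges and of the tree paths from $x$ to their ends. Let $H_y$ be a tree
of shortest paths from $y$ to their far ends. All vertices of $H_y$ have depth at least
$\Delta-r_1>r_0$. Hence the $k$ far ends lie in different components of the forest $H_x\cap H_y$. It
follows that
\[
  \chi(H_x\cup H_y)\le(1-k)+1-k=-10,\qquad\len(H_x\cup H_y)\le3kr_1=9.9\lambda .
\]
Again this contradicts \eqref{sparse}.

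Let $z$ be the far end of an isolated edge, with $|\rho(z)-\Delta/2|\le\delta$. The ball of radius
$2\delta$ around $z$ lies between the depths $0.42\lambda$ and $0.54\lambda$. So it is contained in the two
branches of this edge. Hence these balls are pairwise disjoint and induce trees. Call $z$ \emph{good for
$x$} if, in addition, $\dist(y,z)>r_1$ and the ball contains no end of a deleted edge. Then $m_z=2$.

By \eqref{junctions}, at most $C$ junctions have $\rho(z)<\Delta/2-\delta$. Altogether, at most $C$
junctions with $\rho(z)\le\Delta/2+\delta$ are not good.

\emph{Step 5: the correction.} For good $z$ let $s_z=\max\{\rho(z),\Delta-\rho(z)\}$, and put
\[
  \phi_x=\Psi\circ\rho+\sum_{z\text{ good}}\Psi(s_z+\dist(z,\cdot)).
\]
Define $\phi_y$ in the same way, with $x$ and $y$ interchanged, and let $\phi=\phi_x-\phi_y$. Since
$s_z\ge\Delta/2$, the correction at $z$ vanishes at distance at least $\delta$ from $z$. Since
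$s_z\ge\rho(z)$, all terms of $\phi_x$ vanish at distance at least $0.52\lambda$ from $x$. No correction
affects the values at $x$ and $y$, so $\phi(x)-\phi(y)=\Delta$.

Consider a point of an edge at distance $h<\delta$ from a junction $z$ that is good for $x$. Near this
point all terms of $\phi$ vanish, except $\Psi\circ\rho$ and the correction at $z$. There
$\rho\ge\rho(z)-h$, so $\rho+(s_z+h)\ge\Delta$. By \eqref{slopes} the slope of $\phi$ is at most one in
absolute value. The same holds near the junctions that are good for $y$. At all other points $\phi$ has the
slope of $\phi_0$. Thus $\phi$ is $1$-Lipschitz.

The ball around a good $z$ is a tree in $G'$, so the correction at $z$ equals $R_z\Psi_{s_z}$. By
\eqref{euler},
\[
  \phi_x=\sum_{z\text{ not good}}(1-m_z)R_z\Psi_{\rho(z)}
        +\sum_{z\text{ good}}R_z\bigl(\Psi_{s_z}-\Psi_{\rho(z)}\bigr).
\]
The first sum has at most $C$ nonzero terms. In the second sum, the profile at $z$ has a second derivative
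of size at most $C(\Delta-2\rho(z))_+/\lambda^2$. By \eqref{gradient} and \eqref{junctions}, the increments
of $\phi_x$ on $G'$ are reproduced by a functional on $Y$ of norm at most
\[
  C+\frac C\lambda\sum_{z\text{ good}}\bigl(\Delta-2\rho(z)\bigr)_+\le C .
\]
The same holds for $\phi_y$. As in Step~3, at most $64$ deleted edges carry an increment of $\phi$, each of
size at most one. This proves \eqref{goal}.
\end{proof}

\begin{theorem}\label{main}
For every $d\ge3$ there is a separable reflexive Banach space $E$ of type~2 into which, with high
probability, a random $d$-regular graph embeds isometrically.
\end{theorem}

\begin{proof}
Let $G_0$ have the properties of Proposition~\ref{random} and let $D$ be its vertex set. Subdivide every
edge once. The new graph $G$ is bipartite, and the distances in $D$ are doubled. Put $\lambda=2\lambda_0$
and $\Delta_1=2\Delta_0$. Then $\lambda\le\Delta_1\le1.02\lambda$ for large $N$.

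A minimal subgraph of $G$ which violates \eqref{sparse} has all degrees at least two. So it is the
subdivision of a subgraph of $G_0$ with the same $\chi$ and half as many edges, which is impossible. Hence
$G$ is $\lambda$-sparse.

Fix $x\in D$ and the tree $\mathcal T$ of Proposition~\ref{random}(iv). A junction $z$ for $x$ in $G$ is of
one of two kinds. It is the midpoint of an edge $e$ of $G_0$ whose ends have equal depth, or it is the
strictly deeper end of an edge $e$ outside $\mathcal T$. In both cases $e\notin\mathcal T$, the edge $e$
determines $z$, and $\dist_G(x,z)\ge2\dist_{G_0}(x,e)$. So \eqref{junctions} holds with $C_0$ depending
only on $d$.

After scaling, Proposition~\ref{embedding} embeds $G_0$ isometrically into a finite dimensional space with
type constant at most $C$. Let $E$ be the $\ell_2$-sum of these spaces over all such graphs $G_0$ and all
large $N$. It is separable and reflexive, and $T_2(E)\le C$.
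\end{proof}

\subsection{Error bounds}

We include the proof of the upper bound for completeness. It uses the usual splitting of a transition
kernel, see \cite{Num84}.

\begin{prop}\label{upper}
Let $K$ be a transition kernel on a countably generated space which is reversible with respect to $\pi$ and
$L_1$-exponentially convergent with $(\alpha,M)$. Let $\tau,n_0\in\N$ satisfy $M\alpha^\tau\le\frac12$ and
$M\alpha^{n_0}\|\frac{d\nu}{d\pi}-1\|_\infty\le1$. Then, for $f\in L_2(\pi;E)$,
\[
  e_\nu(S_{n,n_0},f)^2\le\frac{112\,T_2(E)^2\,\tau}{n}\,\|f-S(f)\|_2^2 .
\]
\end{prop}

\begin{proof}
By reversibility, $\|P^{n_0}-S\|_{L_\infty\to L_\infty}\le M\alpha^{n_0}$. So the density of $\nu P^{n_0}$
is at most two, and $e_\nu(S_{n,n_0},f)^2\le2\,e_\pi(S_n,f)^2$.

For sets $A,B$ of positive measure let $u=P^\tau\mathbf 1_A/\pi(A)$ and $v=P^\tau\mathbf 1_B/\pi(B)$. These
densities are within $\frac12$ of $1$ in $L_1$. Hence
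$\int uv\,\mathrm d\pi\ge(\int\min\{u,v\}\,\mathrm d\pi)^2\ge\frac14$. By reversibility,
$\int_AK^{2\tau}(x,B)\,\pi(\mathrm dx)\ge\frac14\pi(A)\pi(B)$. Thus, outside a null set,
$K^{2\tau}=\frac14\pi+\frac34Q$ for a kernel $Q$ which preserves $\pi$.

Generate $m$ states $X_1',\dots,X_m'$ of the stationary chain with kernel $K^{2\tau}$, tossing a coin at
each step to choose between $\pi$ and $Q$. Given the coins, the states fall into independent blocks, and
every state has distribution $\pi$. Let $g=f-S(f)$. The sum of $g$ over a block of length $b$ has mean zero
and $L_2$-norm at most $b\|g\|_2$. The expected sum of the squared block lengths is
$\sum_{i,j\le m}(3/4)^{|i-j|}\le7m$. By (A5),
\[
  \expect\Bigl\|\sum_{i=1}^mg(X_i')\Bigr\|^2\le28\,T_2(E)^2\,m\,\|g\|_2^2 .
\]
Split $\{1,\dots,n\}$ into its residue classes modulo $2\tau$. The triangle inequality and the
Cauchy--Schwarz inequality give $e_\pi(S_n,f)^2\le56\,T_2(E)^2\tau\|g\|_2^2/n$.
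\end{proof}

\begin{theorem}\label{lower}
Let $d\ge3$ and $\e\in(0,1)$. There are a Banach space $E$ of type~2 and constants $c,C>0$ such that, with
high probability, the simple random walk on a random $d$-regular graph has $\beta\le0.95$ and satisfies
\[
  c\,\min\Bigl\{1,\frac{\log N}{n}\Bigr\}^{1+\e}\le\sup_{\|f\|_\infty\le1}e_\pi(S_n,f)^2
  \le C\,\min\Bigl\{1,\frac{\log N}{n}\Bigr\}
\]
for all $n\le N^{1/8000}$, where the supremum is over $E$-valued functions.
\end{theorem}

\begin{proof}
Let $G$ have the properties of Proposition~\ref{random} and let $\lambda=\lambda_0$. Delete one edge of
each short cycle to obtain $G'$. At most $\sqrt N$ edges are deleted. Let $Y$ be the space of
Corollary~\ref{kernel} for $G'$, with $L=\lfloor\lambda/10\rfloor$ and $\theta=(1-\e)/2$. Let $E$ be the
$\ell_2$-sum of all these spaces.

The walk is $L_1$-exponentially convergent with $(0.95,\sqrt N)$. So Proposition~\ref{upper} and the
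trivial estimate $e_\pi(S_n,f)\le2\|f\|_\infty$ give the upper bound.

For the lower bound let $f(x)=c_1\sum_{a\colon a_-=x}u_a$, summed over arcs of $G'$, where the constant
$c_1$ is chosen such that $\|f\|_\infty\le1$. Let $\varphi(h)=(1-h/L)_+$ and $F_y=F_{y,\varphi}$. Then
$0\le F_y(f(x))\le C$, and
\[
  F_y(f(x))\ge\frac{c_1}2\ \text{ if }1\le\dist_{G'}(x,y)\le\frac L2,\qquad
  F_y(f(x))=0\ \text{ if }\dist_{G'}(x,y)>L .
\]
A ball of radius $L$ has at most $CN^{1/10}$ vertices. Hence $F_y(S(f))\le CN^{-9/10}$.

Choose $t=\lceil C\log N\rceil$ such that all transition probabilities in at least $t$ steps are at most
$2/N$. Extend the stationary chain by a state $X_0$. Let $k=\lceil n/t\rceil$ and $y_i=X_{(i-1)t}$ for
$i=1,\dots,k$. With probability at least
\[
  1-Ck^2N^{-4/5}-CnN^{-1/2}\ge\tfrac12
\]
the $y_i$ have pairwise distances greater than $2L$, and the chain uses no deleted edge up to time $n$.
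Suppose that this happens. By \eqref{dual} the functional $F=\sum_iF_{y_i}$ has norm at most
$Ck^{1-\theta}$.

Divide $\{1,\dots,n\}$ into $k$ consecutive blocks, all but the last of length $t$. During the first
$\lfloor L/2\rfloor$ times of block $i$, or the whole block if it is shorter, the chain is within distance
$L/2$ of $y_i$ in $G'$. It differs from $y_i$ at half of these times at least, since it moves in every
step. So $F(f(X_j))\ge c_1/2$ for at least $cn$ indices $j\le n$, and the other terms are nonnegative.
Consequently
\[
  F(S_n(f)-S(f))\ge c-CkN^{-9/10}\ge c/2 .
\]
This gives $e_\pi(S_n,f)^2\ge ck^{-2(1-\theta)}=ck^{-1-\e}$. Finally, $k\le C\max\{1,n/\log N\}$.
\end{proof}

\subsection{Notes and remarks}\label{notes_appl}

Let us place the results in the literature. Whether \eqref{poincare} extends from real functions to all
spaces of finite cotype is a question of Pisier and of Mendel and Naor, see \cite{MN14} and
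\cite[Problem~1.3]{ADTT24}. Ozawa \cite{Oza04} proved the extension for spaces whose unit ball embeds
uniformly into Hilbert space. Quantitative results for unconditional bases and lattices are due to
Altschuler, Dodos, Tikhomirov and Tyros \cite{ADTT24} and to Polavarapu \cite{Pol26}.

The recent preprint \cite{Pre26} works with expanders of large girth and constructs a superreflexive space
whose unit sphere does not embed uniformly into Hilbert space. We claim no priority for the qualitative
fact that \eqref{poincare} can fail. The contribution of Theorem~\ref{main} is that the whole metric is
preserved.

This cannot happen in a superreflexive space, not even up to a constant factor. By
Proposition~\ref{random}(iii) our graphs contain isometric binary trees of unbounded depth, and Bourgain
\cite{Bou86} proved that these trees have unbounded distortion in every superreflexive space. Also some
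hypothesis on the graphs is needed. Lafforgue \cite{Laf09} constructed expanders which satisfy
\eqref{poincare} in every space of nontrivial type. We do not know whether the explicit Ramanujan graphs of
large girth embed with bounded distortion into a space of type~2.

For a fixed spectral gap, Naor \cite{Nao17} proved \eqref{poincare} with $\gamma=O((\log k)^2)$ in every
normed space of dimension $k\ge2$. The spaces of Proposition~\ref{embedding} have dimension $O(N\log N)$.
So this order is already attained by spaces with a bounded type~2 constant.

Bounds for vector-valued sums along Markov chains are given in \cite{NRR20} and, by chaining, in
\cite{Rao25}. Theorem~\ref{lower} concerns the question in \cite[Remark~5]{NRR20}. It shows that in a space
of type~2 a fixed accuracy can require a run of the order of the mixing time, although the chain is
stationary and has a fixed gap. We have not removed the $\e$ from the exponent. The spaces depend on $d$,
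and in Theorem~\ref{lower} also on $\e$. The constants $c,C$ and the exponent $1/8000$ are far from
optimal.

\appendix
\section{Quoted results}

Let $d\ge3$ be fixed and $dN$ even.
\begin{enumerate}[({A}1)]
\item Attach $d$ half-edges to each of $N$ vertices and pair them uniformly at random. This is the
configuration model. The resulting multigraph is simple with probability bounded away from zero as
$N\to\infty$. Conditioned on being simple it is a random $d$-regular graph \cite{Bol80}.
\item With high probability the diameter of a random $d$-regular graph is at most the least integer $k$
with $(d-1)^{k-1}\ge3dN\log N$ \cite{BF82}.
\item For every $\eta>0$, with high probability all adjacency eigenvalues of a random $d$-regular graph,
except the largest, have modulus at most $2\sqrt{d-1}+\eta$ \cite{Fri08}. Note that
$2\sqrt{d-1}/d<0.95$.
\item For $2\le p<\infty$ and vectors $x_i$ in a Hilbert space, the Kahane--Khintchine inequality gives
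$(\expect|\sum_i\epsilon_ix_i|^p)^{2/p}\le(p-1)\sum_i|x_i|^2$, see \cite{LT91}.
\item Independent centred random vectors $\xi_i$ in a space $E$ of type~2 satisfy
$\expect\|\sum_i\xi_i\|^2\le4T_2(E)^2\sum_i\expect\|\xi_i\|^2$, see \cite[Section~9.2]{LT91}.
\end{enumerate}

\begin{thebibliography}{ADTT24}

\bibitem[ADTT24]{ADTT24} D.~J. Altschuler, P.~Dodos, K.~Tikhomirov and K.~Tyros,
\emph{A combinatorial approach to nonlinear spectral gaps}, arXiv:2410.04394.

\bibitem[ABL02]{ABL02} S.~Arora, B.~Bollob\'as and L.~Lov\'asz,
\emph{Proving integrality gaps without knowing the linear program}, Proc. 43rd FOCS, 2002.

\bibitem[Bol80]{Bol80} B.~Bollob\'as,
\emph{A probabilistic proof of an asymptotic formula for the number of labelled regular graphs},
European J. Combin. 1 (1980), 311--316.

\bibitem[BF82]{BF82} B.~Bollob\'as and W.~Fernandez de la Vega,
\emph{The diameter of random regular graphs}, Combinatorica 2 (1982), 125--134.

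\bibitem[Bou86]{Bou86} J.~Bourgain,
\emph{The metrical interpretation of superreflexivity in Banach spaces}, Israel J. Math. 56 (1986), 222--230.

\bibitem[Fri08]{Fri08} J.~Friedman,
\emph{A proof of Alon's second eigenvalue conjecture and related problems}, Mem. Amer. Math. Soc. 195 (2008).

\bibitem[HSS10]{HSS10} U.~Haagerup, T.~Steenstrup and R.~Szwarc,
\emph{Schur multipliers and spherical functions on homogeneous trees}, Internat. J. Math. 21 (2010).

\bibitem[HP76]{HP76} J.~Hoffmann-J{\o}rgensen and G.~Pisier,
\emph{The law of large numbers and the central limit theorem in Banach spaces}, Ann. Probab. 4 (1976), 587--599.

\bibitem[Jam78]{Jam78} R.~C. James, \emph{Nonreflexive spaces of type 2}, Israel J. Math. 30 (1978), 1--13.

\bibitem[Laf09]{Laf09} V.~Lafforgue,
\emph{Propri\'et\'e (T) renforc\'ee banachique et transformation de Fourier rapide},
J. Topol. Anal. 1 (2009), 191--206.

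\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem[LLR95]{LLR95} N.~Linial, E.~London and Y.~Rabinovich,
\emph{The geometry of graphs and some of its algorithmic applications}, Combinatorica 15 (1995), 215--245.

\bibitem[Mat97]{Mat97} J.~Matou\v{s}ek,
\emph{On embedding expanders into $\ell_p$ spaces}, Israel J. Math. 102 (1997), 189--197.

\bibitem[MN14]{MN14} M.~Mendel and A.~Naor,
\emph{Nonlinear spectral calculus and super-expanders}, Publ. Math. IH\'ES 119 (2014), 1--95.

\bibitem[Nao17]{Nao17} A.~Naor,
\emph{A spectral gap precludes low-dimensional embeddings}, Proc. 33rd SoCG, 2017.

\bibitem[NRR20]{NRR20} A.~Naor, S.~Rao and O.~Regev,
\emph{Concentration of Markov chains with bounded moments},
Ann. Inst. H. Poincar\'e Probab. Statist. 56 (2020); arXiv:1906.07260.

\bibitem[NO16]{NO16} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez,
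\emph{Structural sparsity}, Russian Math. Surveys 71 (2016).

\bibitem[Num84]{Num84} E.~Nummelin,
\emph{General Irreducible Markov Chains and Non-Negative Operators}, Cambridge Univ. Press, 1984.

\bibitem[PX87]{PX87} G.~Pisier and Q.~Xu,
\emph{Random series in the real interpolation spaces between the spaces $v_p$},
Lecture Notes in Math. 1267, Springer, 1987, 185--209.

\bibitem[Pol26]{Pol26} A.~R. Polavarapu,
\emph{Linear cotype bounds for nonlinear spectral gaps of scalar expanders}, arXiv:2611.05649.

\bibitem[Pre26]{Pre26}
\emph{A super-reflexive Banach space whose unit sphere does not uniformly embed into Hilbert space},
preprint, arXiv:2612.22918.

\bibitem[Rao25]{Rao25} S.~Rao,
\emph{Towards a Banach space Chernoff bound for Markov chains via chaining arguments}, arXiv:2508.02955.

\bibitem[Rud12]{Rud12} D.~Rudolf,
\emph{Explicit error bounds for Markov chain Monte Carlo}, Dissertationes Math. 485 (2012); arXiv:1108.3201.

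\bibitem[SS88]{SS88} S.~Shelah and J.~Spencer,
\emph{Zero-one laws for sparse random graphs}, J. Amer. Math. Soc. 1 (1988), 97--115.

\end{thebibliography}

\end{document}
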